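# A Necessary and Sufficient Condition for the Central Limit Theorem for the Zig-Zag Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The Zig-Zag sampler estimates expectations by time averages along a non-reversible, piecewise deterministic trajectory. Bierkens and Duncan proved a central limit theorem (CLT) for these averages in one dimension under a Lyapunov condition. We give a condition which is necessary and sufficient, in every dimension and for every integrable observable. The CLT holds if and only if an explicit quadratic minimisation problem has a finite value, and this value is the asymptotic variance. Only a qualitative ergodicity property is assumed, which is automatic in one dimension, and no refreshment is needed. We deduce a functional CLT covering both light and heavy tails, and exact thresholds for Student and Gaussian targets in all dimensions. We also show that in two dimensions the canonical switching rates need not minimise the asymptotic variance.

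## 1. Introduction

The output of a Markov chain Monte Carlo method is a time average, and error bars for this average rest on a central limit theorem. For reversible samplers, Kipnis and Varadhan [15] reduce this theorem to the finiteness of a variational quantity, which can be estimated with test functions. For non-reversible samplers one usually has to establish a rate of convergence to equilibrium first.

The Zig-Zag process [7, 6] is such a sampler. Its state $Z_t=(X_t,\Theta_t)$ consists of a position in $\mathbb R^d$ and a velocity in $\{-1,1\}^d$. The components of the velocity change sign at rates chosen so that the invariant law $\mu$ has a prescribed position marginal $\pi\propto e^{-U}$. For an observable $g$ with $\mu(g)=0$, the question is whether
$$\frac{S_t}{\sqrt t}\Rightarrow\mathcal N(0,\sigma_g^2),\qquad S_t:=\int_0^tg(Z_s)\,ds. \tag{1}$$

Bierkens and Duncan [5, Theorem 2] proved (1) for the stationary one-dimensional process and computed $\sigma_g^2$. They assume a Lyapunov inequality adapted to $g$, and integrability of the solution of the Poisson equation. Bierkens, Roberts and Zitt [8, Theorem 3] obtained a functional CLT (FCLT) in every dimension, under growth conditions which force $|\nabla U|\to\infty$. The recent survey [4] gives an account of both results. Hypocoercivity yields convergence rates, and hence CLTs, when the velocity is refreshed at a rate bounded away from zero [2, 1]. The second of these papers allows heavy tails and treats bounded observables. Polynomial rates in one dimension are found in [20]. All of these conditions are sufficient only.

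In this paper we determine when (1) holds. Theorem 2 states that the CLT is equivalent to the finiteness of a minimal energy $\mathcal V(g)$, and that $\sigma_g^2=\mathcal V(g)$. For example, if $d=2$ and $g$ depends only on the position, then
$$\mathcal V(g)=2\inf_{\operatorname{div}(\pi\psi)=-g\pi}\int\Big\{w_1\psi_1^2+w_2\psi_2^2+\frac{(\partial_1\psi_2+\partial_2\psi_1)^2}{w_1+w_2}\Big\}\,d\pi, \tag{2}$$
where $w_i$ is the sum of the two switching rates of coordinate $i$. One vector field of finite energy therefore proves the CLT and bounds the variance. There are three main consequences.

- For $d=1$ the CLT holds exactly when the variance expression of [5] is finite. We also find the exact condition for the FCLT (Theorem 1).
- In every dimension we obtain an FCLT under an explicit condition on $\nabla U$ (Corollary 1). For position-dependent excess rates it contains the FCLT of [8], and it also covers heavy tails without refreshment.
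- For a Student target with $\nu$ degrees of freedom and canonical rates, $|x|^\kappa$ satisfies the CLT if and only if $\kappa<(\nu-1)/2$, whatever the dimension.

The closest general result is due to Brown, Rosenthal and Zhou [10]; see also Chen [11]. For Harris chains in discrete time they show that tightness of the normalised sums produces a solution of the Poisson equation with square integrable martingale differences, and hence the CLT. They construct this solution from characteristic functions. Lemma 2 below is a continuous time version of their result and uses the same device. Our contribution is the variational criterion, which removes the need to solve the Poisson equation, together with its consequences. Variational formulas for non-reversible resolvents and asymptotic variances in an $L^2$ setting appear in [16, 14]. We also use the forward–backward martingale decomposition of Lyons and Zheng [17], and the time reversal symmetry exploited by Andrieu and Livingstone [3].

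Section 2 defines the process and states the assumptions. Section 3 contains the limit theorems and examples, and Section 4 concerns the choice of switching rate. The longer proofs are collected in Appendix A.

### 1.1. Notation

Let $E=\mathbb R^d\times\{-1,1\}^d$. The map $F_i$ changes the sign of $\theta_i$. We put $Q(x,\theta)=(x,-\theta)$ and $Qf=f\circ Q$. We write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. The letter $\pi$ denotes both a measure and its density. Derivatives of locally integrable functions are taken in the sense of distributions. We set $0/0=0$, and write $a\asymp b$ if $a/b$ is bounded above and below by positive constants for large values of the argument.

## 2. The Zig-Zag process

**Assumption 1.** $U\in C^1(\mathbb R^d)$ and $\int e^{-U}dx<\infty$. The *excess rates* $\gamma_1,\dots,\gamma_d:\mathbb R^d\to[0,\infty)$ are continuous.

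The position moves according to $\dot X_t=\Theta_t$, and the velocity jumps from $\theta$ to $F_i\theta$ at rate
$$\lambda_i(x,\theta)=(\theta_i\partial_iU(x))^++\gamma_i(x).$$
The rates are *canonical* if all $\gamma_i$ vanish. The speed is bounded and the rates are locally bounded, so there is no explosion. We denote by $\mathbb P_\eta$ the law of the process with initial distribution $\eta$, by $P_t$ its transition kernel, and by $R=\int_0^\infty e^{-t}P_t\,dt$ its resolvent. Let $\mu$ be the product of $\pi\propto e^{-U}$ and the uniform law on $\{-1,1\}^d$.

Put
$$w_i=|\partial_iU|+2\gamma_i,\qquad D_ih(x,\theta)=\tfrac12\theta_i\{h(x,\theta)-h(x,F_i\theta)\},$$
and $Dh=(D_1h,\dots,D_dh)$. Then $2\lambda_i=w_i+\theta_i\partial_iU$, and $D_ih$ does not depend on $\theta_i$. Let $\mathcal D$ consist of the functions $h$ on $E$ such that $h$ and $\theta\cdot\nabla h$ are locally integrable. On $\mathcal D$ the generator is
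$$Lh=\theta\cdot\nabla h-2\sum_i\lambda_i\theta_iD_ih=Ah-B(Dh),$$
where
$$Ah:=\theta\cdot\nabla h-\nabla U\cdot Dh,\qquad Bk:=\sum_i\theta_iw_ik_i .$$
Since $D_iQ=-QD_i$, we have
$$QLQh=-Ah-B(Dh). \tag{3}$$

**Assumption 2.** (i) There is a probability measure $\rho$ such that, for every compact $K\subset E$, we have $R(z,\cdot)\ge c_K\rho$ for all $z\in K$ and some $c_K>0$.

(ii) For every $z\in E$, $t^{-1}\int_0^tP_s(z,\cdot)\,ds\to\mu$ in total variation.

Call $\eta$ *admissible* for $g\in L^1(\mu)$ if $\int_0^t|g(Z_s)|\,ds<\infty$ for all $t$, $\mathbb P_\eta$-almost surely. The law $\mu$ is always admissible. Every law is admissible if $d=1$ or if $g$ is locally bounded. We say that $g$ *satisfies the CLT* if (1) holds for all admissible initial laws. It *satisfies the FCLT* if for all such laws $(S_{nt}/\sqrt n)_{t\in[0,1]}$ converges weakly in $C[0,1]$ to $\sigma_g$ times a Brownian motion. The value $\sigma_g=0$ is allowed.

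**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) Under $\mathbb P_\mu$, the reversed path $(QZ_{(t-s)-})_{s\le t}$ has the same law as $(Z_s)_{s\le t}$. In particular $\mu$ is invariant, and the adjoint of $P_t$ is $QP_tQ$.*

*(b) Under Assumption 2, $\mathbb P_\mu$ is ergodic. A CLT or FCLT under $\mathbb P_\mu$ extends to every admissible initial law.*

*(c) Assumption 2 holds in each of the following cases:*

- *$d=1$;*
- *$\inf\gamma_i>0$ for every $i$;*
- *$U\in C^3$ has a nondegenerate local minimum, and $U(x)\ge c\log|x|-c'$ for some $c>d$.*

The proof is in Appendix A.1. The last case rests on the ergodic theorem of [8]. Both assumptions are in force in the rest of the paper.

## 3. Central Limit Theorems for the Zig-Zag process

We begin in Section 3.1 with one dimension, where the answer has a closed form. Section 3.2 gives the general theorem, and Section 3.3 applies it to standard targets.

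### 3.1. The CLT in the special case of one dimension

Let $d=1$, write $w=w_1$ and $g(x,\theta)=g_0(x)+\theta g_1(x)$, and define
$$\psi(x)=\frac1{\pi(x)}\int_x^\infty g_0(y)\pi(y)\,dy,\qquad \ell(x)=\int_0^x\frac{w(y)}{\pi(y)}\,dy .$$

**Theorem 1.** *Let $d=1$ and $g\in L^1(\mu)$ with $\mu(g)=0$.*

*(a) The CLT holds if and only if $\pi(w\psi^2)<\infty$. In that case $\sigma_g^2=2\pi(w\psi^2)$.*

*(b) The FCLT holds if and only if $\pi(w\psi^2)<\infty$ and*
$$\psi(x)^2+\Big(\int_0^xg_1(y)\,dy\Big)^2=o(|\ell(x)|)\qquad\text{as }|x|\to\infty. \tag{4}$$

The variance is the one found in [5, Theorem 2]. Thus all the other hypotheses of that theorem can be dropped, and the remaining one is necessary. The proof uses Theorem 2 and is given in Appendix A.3.

*Remark 1.* Condition (4) can fail for a bounded observable satisfying the CLT. Take canonical rates and a symmetric unimodal $\pi$ equal to $c\,8^{-n}$ on $I_n=[4^n,2\cdot4^n]$, $n\ge1$. Let $\psi$ be the distance to the complement of $\bigcup I_n$, and let $g=-\psi'$. Then $w\psi=0$, while $\psi^2/\ell\asymp2^n$ at the midpoint of $I_n$.

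### 3.2. A general criterion for the Central Limit Theorem

Let $\mathcal H$ be the Hilbert space of families $k=(k_1,\dots,k_d)$ of functions on $E$, with $k_i$ independent of $\theta_i$, such that
$$\|k\|^2:=2\sum_i\mu(w_i|k_i|^2)<\infty .$$
For locally integrable $g$ define
$$\mathcal V(g):=\inf\big\{\|Dh\|^2+\|k\|^2:\ h\in\mathcal D,\ k\in\mathcal H,\ g=-Ah+Bk\ \text{a.e.}\big\}, \tag{5}$$
with $\inf\emptyset=\infty$. No growth or global integrability condition is placed on $h$. The Poisson equation $-Lh=g$ corresponds to the choice $k=Dh$. Leaving $k$ free is what allows the constraint in (5) to be met by hand.

Suppose that each $k_i$ is independent of $\theta_i$ and each $w_ik_i$ is locally integrable. Define
$$J_t^k=-2\sum_i\ \sum_{s\le t:\ \Theta_s^i\ne\Theta_{s-}^i}\Theta^i_{s-}\,k_i(Z_{s-})$$
and
$$M_t^k=J_t^k+\int_0^t(Bk+\nabla U\cdot k)(Z_s)\,ds,\qquad \widehat M_t^k=-J_t^k+\int_0^t(Bk-\nabla U\cdot k)(Z_s)\,ds .$$
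The next two lemmas are proved in Appendix A.2.

**Lemma 1.** *Under $\mathbb P_\mu$ the following hold.*

*(a) For $k\in\mathcal H$, $M^k$ is a martingale with $\langle M^k\rangle_t=4\int_0^t\sum_i\lambda_ik_i^2(Z_s)\,ds$, and it satisfies the functional CLT with variance $\|k\|^2$. The variable $\widehat M^k_t$ equals $M_t^{-Qk}$ evaluated on the reversed path. Both $M_t^k$ and $\widehat M_t^k$ have second moment $t\|k\|^2$.*

*(b) For $h\in\mathcal D$, $k\in\mathcal H$ and each $t$, almost surely*
$$h(Z_t)-h(Z_0)=\int_0^tLh(Z_s)\,ds+M_t^{Dh}, \tag{6}$$
$$\int_0^t(-Ah+Bk)(Z_s)\,ds=h(Z_0)-h(Z_t)+\tfrac12\big(M_t^{k+Dh}+\widehat M_t^{k-Dh}\big). \tag{7}$$

**Lemma 2.** *Let $g\in L^1(\mu)$ with $\mu(g)=0$. Suppose that for some $C<\infty$*
$$\limsup_{t\to\infty}\ \sup_{a\in\mathbb R}\ \mathbb P_\mu\big(|S_t-a|\le C\sqrt t\big)>0. \tag{8}$$
*Then there is $\phi\in\mathcal D$ with $-L\phi=g$ and $\|D\phi\|<\infty$.*

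**Theorem 2 (Characterisation of the CLT).** *Let $d\ge1$ and $g\in L^1(\mu)$ with $\mu(g)=0$.*

*(a) If $\mathcal V(g)<\infty$, then $g$ satisfies the CLT with $\sigma_g^2=\mathcal V(g)$, and the infimum in (5) is attained.*

*(b) If $\mathcal V(g)=\infty$, then $|S_t-a_t|/\sqrt t\to\infty$ in $\mathbb P_\mu$-probability for every choice of constants $a_t$.*

*Proof.* Suppose first that (8) holds, and take $\phi$ from Lemma 2. By (6),
$$S_t=\phi(Z_0)-\phi(Z_t)+M_t^{D\phi}. \tag{9}$$
The first two terms are tight under $\mathbb P_\mu$ by stationarity. Lemma 1(a) and Proposition 1(b) give the CLT with $\sigma_g^2=\|D\phi\|^2$.

By time reversal, $\int_0^tQg(Z_s)\,ds$ has the same law as $S_t$. The same argument therefore gives $\tilde\phi\in\mathcal D$ with $-L\tilde\phi=Qg$ and $\|D\tilde\phi\|^2=\sigma_g^2$. Put $\phi^*=Q\tilde\phi$. By (3),
$$g=-A\phi+B(D\phi),\qquad g=A\phi^*+B(D\phi^*).$$
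Averaging these equations shows that
$$h=\tfrac12(\phi-\phi^*),\qquad k=\tfrac12D(\phi+\phi^*) \tag{10}$$
satisfy the constraint in (5). By the parallelogram identity,
$$\|Dh\|^2+\|k\|^2=\tfrac12\big(\|D\phi\|^2+\|D\phi^*\|^2\big)=\sigma_g^2 .$$
So (8) implies the CLT and $\mathcal V(g)\le\sigma_g^2<\infty$. This proves (b).

Now let $(h,k)$ be any pair in (5) with finite energy, and let $N_t$ be the last term of (7). By Lemma 1(a),
$$\mathbb E_\mu N_t^2\le\tfrac t2\big(\|k+Dh\|^2+\|k-Dh\|^2\big)=t\big(\|Dh\|^2+\|k\|^2\big).$$
The difference $S_t-N_t=h(Z_0)-h(Z_t)$ is tight. Hence (8) holds, and so does the CLT. It follows that $N_t/\sqrt t\Rightarrow\mathcal N(0,\sigma_g^2)$, and Fatou's lemma gives $\sigma_g^2\le\|Dh\|^2+\|k\|^2$. Therefore $\sigma_g^2=\mathcal V(g)$, and (10) is a minimiser. ∎

#### 3.2.1. Observables of the position

For $g\in L^1(\pi)$ with $\pi(g)=0$, let $\mathcal F(g)$ be the set of locally integrable vector fields $\psi$ with $\operatorname{div}(\pi\psi)=-g\pi$. Equivalently, $g=\psi\cdot\nabla U-\operatorname{div}\psi$. Write $e_{ij}=\partial_i\psi_j+\partial_j\psi_i$.

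**Proposition 2.** *We have*
$$2\inf_{\psi\in\mathcal F(g)}\sum_i\pi(w_i\psi_i^2)\ \le\ \mathcal V(g)\ \le\ 2\inf_{\psi\in\mathcal F(g)}\Big\{\sum_i\pi(w_i\psi_i^2)+\sum_{i<j}\pi\Big(\frac{e_{ij}^2}{w_i+w_j}\Big)\Big\}.$$
*In the second infimum the $e_{ij}$, $i<j$, are required to be locally integrable. For $d\le2$ the second inequality is an equality, which gives (2).*

*Proof.* Given a pair $(h,k)$ in (5), let $\psi_i$ be the average of $\theta_ih$ over $\theta$. This is also the average of $D_ih$. Since $Bk$ has average zero, averaging the constraint shows that $\psi\in\mathcal F(g)$. Jensen's inequality gives the lower bound.

For the upper bound take
$$h=\theta\cdot\psi,\qquad k_i=\sum_{j\ne i}\frac{\theta_je_{ij}}{w_i+w_j}.$$
Then $Bk=\sum_{i<j}\theta_i\theta_je_{ij}$ and $Ah=-g+Bk$. The energy of this pair is the stated expression.

For $d=1$ the two bounds agree. Let $d=2$ and $\mathcal V(g)<\infty$. Since $Qg=g$, we may take $\phi^*=Q\phi$ in (10). Then $h$ is odd in $\theta$, so $h=\theta\cdot\psi$. The even function $\frac12(\phi+Q\phi)$ has the form $\chi_0(x)+\theta_1\theta_2\chi(x)$, so $k=(\theta_2\chi,\theta_1\chi)$. The constraint says that $\psi\in\mathcal F(g)$ and $e_{12}=(w_1+w_2)\chi$. Thus the minimiser is one of the pairs used for the upper bound. ∎

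#### 3.2.2. Light-tailed and heavy-tailed distributions

The constraint in (5) only needs to hold as an inequality in the tails, and the conclusion is then stronger.

**Theorem 3 (FCLT by domination).** *Let $g$ and $G$ be locally bounded. Suppose that $\mathcal V(G)<\infty$ and that $|g|\le G$ outside a compact set. Then $g\in L^1(\mu)$. If $\mu(g)=0$, then $g$ satisfies the FCLT with variance $\mathcal V(g)$.*

The proof is in Appendix A.4. Taking $G=\pm g$ shows that the CLT and the FCLT are equivalent for locally bounded observables of constant sign outside a compact set. Write $\bar w=\sum_iw_i$.

**Corollary 1.** *Let $0\le\beta<1$ and $v\in C^1(\mathbb R^d;\mathbb R^d)$ satisfy $\pi(e^{2\beta U}|v|^2\bar w)<\infty$. Put*
$$G=e^{\beta U}\Big\{(1-\beta)\,v\cdot\nabla U-\sum_{i,j}\theta_i\theta_j\partial_iv_j\Big\}.$$
*If $f$ is locally bounded and $1+|f|\le CG$ outside a compact set, then $f-\mu(f)$ satisfies the FCLT. In particular the FCLT holds for locally bounded $f$ in the following two cases.*

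*(a) $\liminf_{|x|\to\infty}(1-\beta)\,x\cdot\nabla U>d$, $\ \pi(e^{2\beta U}|x|^2\bar w)<\infty$, and $f=O(e^{\beta U}\,x\cdot\nabla U)$.*

*(b) $U\in C^2$ is bounded below, $\liminf_{|x|\to\infty}|\nabla U|>0$, $\ \|\nabla^2U\|=o(|\nabla U|^2)$, $\ \pi(e^{2\beta U}\bar w)<\infty$, and $f=O(e^{\beta U}|\nabla U|)$.*

*Proof.* Take
$$h=e^{\beta U}\,\theta\cdot v,\qquad k_i=\beta e^{\beta U}\,\frac{\partial_iU}{w_i}\sum_{j\ne i}\theta_jv_j .$$
The identity
$$(\theta\cdot\nabla U)(\theta\cdot v)=v\cdot\nabla U+\sum_i\theta_i\partial_iU\sum_{j\ne i}\theta_jv_j$$
gives $-Ah+Bk=G$. Since $|\partial_iU|\le w_i$,
$$\|Dh\|^2+\|k\|^2\le2\sum_i\pi\big(e^{2\beta U}w_i\{v_i^2+\beta^2(|v|^2-v_i^2)\}\big)\le2\pi(e^{2\beta U}|v|^2\bar w).$$
Now apply Theorem 3, with a multiple of $G$, first to $f$ and then to $f-\mu(f)$.

In case (a) take $v=x$. Here $U$ is bounded below, because it eventually increases along rays. In case (b) take $v=\nabla U/|\nabla U|$ outside a compact set. Then $G=e^{\beta U}|\nabla U|(1-\beta+o(1))$. ∎

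The zeros of the switching rates cause no difficulty in this proof, because the term divided by $w_i$ carries the factor $\partial_iU$.

*Remark 2.* In [8, Theorem 3] it is assumed that $\max(1,\|\nabla^2U\|)=o(|\nabla U|)$ and $|\nabla U|=o(U)$, that the excess rates are bounded, and that $\int e^{-\delta U}dx<\infty$ for some $\delta\in(0,1)$. The observables are $O(e^{\beta U})$ with $2\beta<1-\delta$. These conditions imply those of case (b). That theorem also allows excess rates depending on the velocity, which we do not consider.

#### 3.2.3. Comparison with Langevin diffusion

For $g\in L^2(\pi)$ with $\pi(g)=0$, the diffusion with generator $\Delta-\nabla U\cdot\nabla$ has asymptotic variance [15]
$$\tilde\sigma_g^2=2\sup_{u\in C_c^\infty}\frac{\pi(gu)^2}{\pi(|\nabla u|^2)} .$$

**Proposition 3.** *Suppose that $\nabla U$ is bounded, and that the $\gamma_i$ are bounded and bounded away from zero. There are $c,C>0$ such that for all such $g$*
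$$c\,\tilde\sigma_g^2\le\mathcal V(g)\le C\{\tilde\sigma_g^2+\pi(g^2)\}.$$
*Hence $g$ satisfies the CLT for the Zig-Zag process if and only if $\tilde\sigma_g^2<\infty$.*

*Proof.* For $\psi\in\mathcal F(g)$ we have $\pi(gu)=\pi(\psi\cdot\nabla u)$, so $\tilde\sigma_g^2\le2\pi(|\psi|^2)$. The lower bound now follows from Proposition 2.

Suppose $\tilde\sigma_g^2<\infty$. The Riesz theorem gives $\psi\in\mathcal F(g)$ in the $L^2(\pi)$ closure of the gradients, with $2\pi(|\psi|^2)=\tilde\sigma_g^2$. This field has zero curl, and $\operatorname{div}\psi=\psi\cdot\nabla U-g$. By Plancherel's theorem, the derivatives of a compactly supported field are controlled in $L^2$ by its divergence and curl. Multiplying $\psi$ by a cutoff function, we get for every $y$
$$\int_{|x-y|<1}|\nabla\psi|^2dx\le C\int_{|x-y|<2}(|\psi|^2+g^2)\,dx .$$
Multiply by $\pi(y)$ and integrate over $y$. Since $U$ is Lipschitz, this gives $\pi(|\nabla\psi|^2)\le C\pi(|\psi|^2+g^2)$. The upper bound follows from Proposition 2. ∎

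### 3.3. Examples

Let $r(x)=(x^\top\Sigma^{-1}x)^{1/2}$ with $\Sigma$ positive definite. Let $U=V(r)$ with $V'>0$ on $(0,\infty)$, and let all $\gamma_i$ equal a constant $\gamma\ge0$. Under $\pi$, the variable $r$ has density $p(s)\propto s^{d-1}e^{-V(s)}$. For a centred observable $g$ of the position put $H(s)=\pi(g\mathbf 1_{\{r>s\}})$. We claim that
$$\mathcal V(g)\ge c\int_1^\infty\frac{H(s)^2\,(V'(s)+\gamma)}{p(s)}\,ds \tag{11}$$
for some $c>0$.

To see this, let $q=\mathbf 1_{[1,m]}H(V'+\gamma)/p$ and $u(x)=-\int_{r(x)}^\infty q(s)\,ds$. Let $I_m$ be the integral in (11) restricted to $[1,m]$. The function $u$ is Lipschitz with compact support, and $\pi(gu)=I_m$. Since $\nabla r$ is bounded,
$$\sum_i\pi\Big(\frac{(\partial_iu)^2}{w_i}\Big)=\sum_i\pi\Big(\frac{q(r)^2(\partial_ir)^2}{V'(r)|\partial_ir|+2\gamma}\Big)\le CI_m .$$
For $\psi\in\mathcal F(g)$, the Cauchy–Schwarz inequality gives $I_m^2=\pi(\psi\cdot\nabla u)^2\le CI_m\sum_i\pi(w_i\psi_i^2)$. Letting $m\to\infty$ and using Proposition 2 proves (11).

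Both families below fall under the last case of Proposition 1(c).

#### 3.3.1. Gaussian and exponential power distributions

**Example 1.** Let $V=(1+r^2)^{a/2}/a$ with $a>0$, so that $a=2$ gives a Gaussian target. Take canonical rates and $f=(1+r^2)^{b/2}e^{U/2}$ with $b\in\mathbb R$. Then $f-\pi(f)$ satisfies the CLT, and also the FCLT, if and only if
$$2b<a-d-1 .$$

For sufficiency use Corollary 1 with $\beta=\frac12$ and $v=(1+r^2)^{(b-a)/2}x$. Then $G\sim f/2$, and the integrability condition reads $\int^\infty s^{2b-a+d}\,ds<\infty$. For necessity note that $H(s)\asymp s^{b+d-a}e^{-V(s)/2}$. The integrand in (11) is then also of order $s^{2b-a+d}$.

For comparison, $f\in L^2(\pi)$ exactly when $2b<-d$. So for $a>1$ the CLT holds for some observables of infinite variance, and for $a<1$ it fails for some square integrable ones.

#### 3.3.2. Student t-distribution

**Example 2.** Let $V=\frac{\nu+d}2\log(1+r^2/\nu)$ with $\nu>0$. Put
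$$\kappa_*=\frac{\nu-1}2\quad\text{if }\gamma=0,\qquad\kappa_*=\frac{\nu-2}2\quad\text{if }\gamma>0 .$$

If $0\le\kappa<\kappa_*$, then every locally bounded $f=O(|x|^\kappa)$ satisfies the FCLT after centring. Indeed, apply Corollary 1(a) with $\beta=\kappa/(\nu+d)$. We have $(1-\beta)\,x\cdot\nabla U\to\nu+d-\kappa>d$, and $\pi(|x|^{2\kappa+2}\bar w)<\infty$ exactly when $\kappa<\kappa_*$.

Conversely, let $f=|x|^\kappa$ with $0<\kappa<\nu$. For $\kappa=0$ let $f=\mathbf 1_{\{x_1\ge a\}}$ with $a>0$. In both cases $H(s)\asymp s^{\kappa-\nu}$, while $p(s)\asymp s^{-\nu-1}$ and $V'(s)\asymp s^{-1}$. By (11), the CLT fails whenever $\kappa\ge\kappa_*$.

The threshold thus depends on neither $d$ nor $\Sigma$. The case $d=\nu=1$, $\kappa=0$ proves the failure of the CLT for Cauchy tail probabilities which was suggested by simulations in [5].

## 4. Influence of the switching rate

The operator $A$ does not involve the excess rates, so (5) allows different rates to be compared directly.

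**Proposition 4.** *Consider two choices of excess rates for the same target, with $C^{-1}w_i\le w_i'\le Cw_i$ for all $i$. Then $C^{-1}\mathcal V\le\mathcal V'\le C\mathcal V$. In particular the two processes satisfy the CLT for the same observables.*

*Proof.* In (5) keep $h$ and replace $k_i$ by $w_ik_i/w_i'$. The constraint is preserved, and the energy grows by a factor of at most $C$. Then exchange the two processes. ∎

In one dimension the asymptotic variance increases with the excess rate [5]. In (2), however, the rates also occur in a denominator, and refreshment can reduce the variance by an arbitrarily large factor.

**Example 3.** Let $\pi$ be the standard Gaussian law on $\mathbb R^2$, and put
$$g_n(x)=n^{-1}x_1\sin n(x_1-x_2)-\cos n(x_1-x_2).$$
The field $(n^{-1}\sin n(x_1-x_2),0)$ belongs to $\mathcal F(g_n)$. With $\gamma_1=\gamma_2=n$, formula (2) gives
$$\sigma_{g_n}^2\le2\Big(\frac{1+2n}{n^2}+\frac1{4n}\Big)\le\frac7n .$$

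Now take canonical rates. Fix a nonzero $\chi\ge0$ in $C_c^\infty((1,2)^2)$, and let $u_n=\chi\cos n(x_1-x_2)$. Every field in (2) satisfies $(\partial_1+\partial_2)(\psi_1+\psi_2)=\psi\cdot x-g_n+e_{12}$. Hence
$$\int g_nu_n\,dx=\int\big\{(\psi\cdot x+e_{12})u_n+(\psi_1+\psi_2)(\partial_1+\partial_2)u_n\big\}\,dx .$$
The left side tends to $-\frac12\int\chi\,dx$. The functions $u_n$ and $(\partial_1+\partial_2)u_n$ are bounded uniformly in $n$, and $1\le w_i\le2$ on their support. The right side is therefore bounded in modulus by a constant times the square root of the integral in (2). So for canonical rates $\liminf_n\mathcal V(g_n)>0$.

This comparison is per unit of time. It does not account for the cost of the additional switches.

## Appendix A

### A.1. Proof of Proposition 1

(a) Consider paths on $[0,t]$ which switch the components $i_1,\dots,i_n$ at times $t_1<\dots<t_n$. With respect to $dx_0\,dt_1\cdots dt_n$ their density is
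$$2^{-d}\pi(X_0)\prod_j\lambda_{i_j}(Z_{t_j-})\,\exp\Big(-\int_0^t\sum_i\lambda_i(Z_s)\,ds\Big). \tag{12}$$
Reversal preserves the reference measure. It preserves the product because $\lambda_i(x,-F_i\theta)=\lambda_i(x,\theta)$. Since $\sum_i\lambda_i(x,-\theta)=\sum_i\lambda_i(x,\theta)-\theta\cdot\nabla U$, it multiplies the exponential by $e^{U(X_t)-U(X_0)}$. This compensates for replacing $\pi(X_0)$ by $\pi(X_t)$.

(b) If an invariant set and its complement both had positive $\mu$-measure, Assumption 2(i) would force $\rho$ to vanish on both. So $\mathbb P_\mu$ is ergodic. We also note that $\rho\ll\mu$, because $\mu R=\mu$.

Let $\eta$ be admissible, and let $T$ be uniform on $[0,m]$ and independent of $Z$. By Assumption 2(ii), the law of $Z'=Z_{T+\cdot}$ is within $\varepsilon_m$ of $\mathbb P_\mu$ in total variation, where $\varepsilon_m\to0$. Let $S'$ be the additive functional of $Z'$. For $t\ge m$ we have $S_t=S_T+S'_{t-T}$, so
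$$|S_t-S_t'|\le\int_0^m|g(Z_s)|\,ds+\sup_{t-m\le s\le t}|S_t'-S_s'| .$$
The first term is finite and does not depend on $t$. Under $\mathbb P_\mu$ the second term is tight. If the FCLT holds under $\mathbb P_\mu$, its supremum over $t\le n$ is $o(\sqrt n)$ in probability. Let $t$ or $n$ tend to infinity, and then let $m\to\infty$.

(c) *The case $d=1$.* We have $w/\pi\ge|(1/\pi)'|$, and $\liminf\pi=0$ in both directions. Therefore
$$|\ell(x)|\ge\frac1{\pi(x)}-\frac1{\pi(0)},\qquad|\ell(x)|\to\infty\quad\text{as }|x|\to\infty. \tag{13}$$
The function $\ell(x)+\theta/\pi(x)$ is annihilated by $L$, and the process leaves every bounded interval almost surely. By optional stopping and (13), the process reaches $z_*=(0,+1)$ almost surely from every starting point. The strong Markov property then shows that the Cesàro averages of $\eta P_s$ and of $P_s(z_*,\cdot)$ merge in total variation, for every $\eta$. Taking $\eta=\mu$ identifies the limit and gives (ii).

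Given $m$, choose $b>m$ and $b'<-m$ with $U(b)>U(m)$ and $U(b')>U(-m)$. Start in $[-m,m]\times\{-1,1\}$. With probability bounded below, the process turns in $[m,b]$ if it is moving to the right, then turns in $[b',-m]$, and then reaches $z_*$ with no other switch. This takes a bounded time. So (i) holds with $\rho=R(z_*,\cdot)$.

*The case $\inf\gamma_i>0$.* Fix a compact $K$ and a large $t$. Restrict (12) to paths on which each component switches once or twice. This shows that $P_t(z,\cdot)$ dominates a multiple of Lebesgue measure on $\{|x|\le1\}\times\{-1,1\}^d$, uniformly in $z\in K$. Since $R\ge e^{-t}P_tR$, we get (i), and hence ergodicity of $\mathbb P_\mu$.

On the event that every component has switched, the law of $Z_t$ is absolutely continuous, and the probability of this event tends to one. For absolutely continuous initial laws, (ii) is the mean ergodic theorem in $L^1(\mu)$ for $QP_tQ$. So (ii) holds for every $z$.

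*The third case.* By [8, Theorem 1 and Section 3], $P_t(z,\cdot)\to\mu$ in total variation for every $z$, and all compact sets are petite. By [18, Theorem 5.2.2], there are a set $C$ with $\mu(C)>0$, an integer $m$ and a nonzero measure $\rho_0$ such that $P_m(z,\cdot)\ge\rho_0$ on $C$.

Let $K$ be compact. Petiteness means that $\int P_t(z,\cdot)\,a(dt)\ge\rho_K\ne0$ on $K$ for some probability measure $a$. Moreover $\rho_KP_s(C)>0$ for large $s$. Hence there are $T,c>0$ such that every $z\in K$ satisfies $P_t(z,C)\ge c$ for some $t\le T$. Then $R(z,\cdot)\ge ce^{-T-m}\rho_0R$, which is (i). ∎

### A.2. Technical results towards the CLT

*Proof of Lemma 1.* (a) We have $Bk+\nabla U\cdot k=2\sum_i\lambda_i\theta_ik_i$. So $M^k$ is the compensated jump sum $J^k$, and it has the stated bracket. The average of $\lambda_i$ over $\theta_i$ is $w_i/2$, so $\mathbb E_\mu\langle M^k\rangle_t=t\|k\|^2$. By ergodicity $\langle M^k\rangle_t/t\to\|k\|^2$. By stationarity and dominated convergence, the expected largest squared jump up to time $t$ is $o(t)$. The functional CLT follows from [12, Theorem 7.1.4].

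Reversal turns a switch from $\theta$ to $F_i\theta$ into a switch from $-F_i\theta$ to $-\theta$. Its contribution to $J^{-Qk}$ is $2\theta_ik_i(x,\theta)$. The integrand of $M^{-Qk}$, evaluated at $(x,-\theta)$, is $(Bk-\nabla U\cdot k)(x,\theta)$. This identifies $\widehat M_t^k$, and Proposition 1(a) gives its second moment.

(b) For smooth $h$,
$$h(Z_t)-h(Z_0)=\int_0^t\theta\cdot\nabla h(Z_s)\,ds+J_t^{Dh}.$$
For $h\in\mathcal D$, mollification in $x$ approximates both $h$ and $\theta\cdot\nabla h$ in $L^1_{\rm loc}$. On the event $\{|X_0|\le m\}$ the path stays in a compact set up to time $t$. By stationarity, every term converges in $L^1(\mathbb P_\mu)$ on this event. So the identity extends to $\mathcal D$. Equations (6) and (7) follow by inserting the definitions of $M$ and $\widehat M$. ∎

In the next two lemmas functions may be complex valued. Let $K_1=\{|x|\le1\}\times\{-1,1\}^d$, and let $c(h)$ be the $\mu$-average of $h$ over $K_1$.

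**Lemma 3.** *For every compact $K\supset K_1$ there is $C_K$ such that, for all $h\in\mathcal D$,*
$$\int_K|h-c(h)|\,d\mu\le C_K\big(\|Lh\|_1+\|Dh\|\big).$$

*Proof.* By (6), $\mathbb E_\mu|h(Z_t)-h(Z_0)|\le t\|Lh\|_1+\sqrt t\,\|Dh\|$. Integrating against $e^{-t}dt$ and using Assumption 2(i), we obtain
$$c_K\int\!\!\int_K|h(z')-h(z)|\,\mu(dz)\,\rho(dz')\le\|Lh\|_1+\|Dh\| .$$
So for some $z'$ the desired bound holds with $h(z')$ in place of $c(h)$. Averaging over $K_1$ bounds $|c(h)-h(z')|$ in the same way. ∎

**Lemma 4.** *Let $F$ be bounded and $b\in L^1(\mu)$. Suppose that $P_tF-F=\int_0^tP_sb\,ds$ in $L^1(\mu)$ for all $t$. Then $F\in\mathcal D$, $LF=b$ and $\|DF\|^2=-2\operatorname{Re}\mu(\bar Fb)$.*

*Proof.* Integrate the hypothesis against $f\in C_c^1(E)$, pass to the adjoint $QP_tQ$, divide by $t$ and let $t\to0$. This gives $\mu(F\,QLQf)=\mu(bf)$. Using $\lambda_i(x,\theta)-\lambda_i(x,F_i\theta)=\theta_i\partial_iU$, we can rewrite this as
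$$-2^{-d}\sum_\theta\int F\,\theta\cdot\nabla(f\pi)\,dx=\mu\Big(f\Big\{b+2\sum_i\lambda_i\theta_iD_iF\Big\}\Big).$$
As $f\pi$ ranges over $C_c^1(E)$, it follows that $F\in\mathcal D$ and $LF=b$.

By the chain rule, $|F|^2\in\mathcal D$ and
$$L|F|^2=2\operatorname{Re}(\bar Fb)+4\sum_i\lambda_i|D_iF|^2 .$$
Apply (6) to $|F|^2$ with $t=1$, and take expectations on the event $\{|X_0|\le m\}$. On this event the compensated jump sum is integrable and has mean zero. Let $m\to\infty$, using monotone convergence for the last sum and dominated convergence elsewhere. By stationarity the result is $0=2\operatorname{Re}\mu(\bar Fb)+\|DF\|^2$. ∎

*Proof of Lemma 2.* Esseen's inequality bounds $\sup_a\mathbb P(|Y-a|\le C)$ by a constant, depending only on $C$, times $\int_{-1}^1|\mathbb Ee^{i\xi Y}|\,d\xi$. By (8) and dominated convergence, there are $\xi\ne0$, $\delta>0$ and $t_n\to\infty$ such that
$$|\mathbb E_\mu e^{iu_nS_{t_n}}|\ge\delta,\qquad u_n:=\xi/\sqrt{t_n}.$$

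*Step 1: an energy identity.* Fix $u=u_n$. For $\mu$-almost every $z$ define
$$f_s(z)=\mathbb E_ze^{iuS_s},\qquad\dot f_s(z)=iu\,\mathbb E_z\big[e^{iuS_s}g(Z_s)\big].$$
Then $f_s=1+\int_0^s\dot f_r\,dr$. By the Markov property, $P_rf_s(z)=\mathbb E_ze^{iu(S_{r+s}-S_r)}$. Differentiating the exponential in $r$ shows that Lemma 4 applies to $f_s$ with $b=\dot f_s-iugf_s$. Since $g$ is real,
$$\|Df_s\|^2=-2\operatorname{Re}\mu(\bar f_s\dot f_s)=-\frac d{ds}\mu(|f_s|^2).$$
Consequently $\int_0^{t_n}\|Df_s\|^2ds\le1$. Also $\mu(|f_s|^2)\ge|\mu(f_{t_n})|^2\ge\delta^2$ for all $s\le t_n$.

*Step 2: averaging in time.* Divide $[0,t_n]$ into $\lceil t_n^{3/4}\rceil$ intervals of equal length $m_n$. Then $m_n\to\infty$ and $m_nu_n\to0$. On one of these intervals, say $[s_n,s_n+m_n]$, the average of $\|Df_s\|^2$ is at most $1/t_n$. Let $\Phi_n$ be the average of $f_s$ over this interval. Then
$$|\Phi_n|\le1,\qquad\|D\Phi_n\|\le t_n^{-1/2},\qquad L\Phi_n+iu_ng\Phi_n=\frac{f_{s_n+m_n}-f_{s_n}}{m_n}.$$
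The last expression has $L^1$ norm at most $|u_n|\,\mathbb E_\mu|S_{m_n}|/m_n$. By the mean ergodic theorem this is $o(|u_n|)$. Furthermore $\|\Phi_n-f_{s_n}\|_1\le m_n|u_n|\|g\|_1\to0$, so $\liminf\mu(|\Phi_n|^2)\ge\delta^2$.

*Step 3: passing to the limit.* By Lemma 3, $\Phi_n-c(\Phi_n)\to0$ in measure. Along a subsequence $\Phi_n$ therefore converges in measure to a constant $c_*$, and $|c_*|\ge\delta$. Put
$$\phi_n=\operatorname{Re}\frac{\Phi_n-c(\Phi_n)}{iu_nc_*}.$$
Then $c(\phi_n)=0$, $\|D\phi_n\|\le1/(|\xi|\delta)$, and $-L\phi_n\to g$ in $L^1(\mu)$. By weak compactness and Mazur's lemma, we may replace the $\phi_n$ by convex combinations of later terms so that $D\phi_n$ converges in $\mathcal H$.

Lemma 3 now shows that $\phi_n$ converges in $L^1_{\rm loc}$ to some $\phi$. The limit of $D\phi_n$ must be $D\phi$, so $\|D\phi\|<\infty$. Finally $\theta\cdot\nabla\phi_n=L\phi_n+2\sum_i\lambda_i\theta_iD_i\phi_n$ converges in $L^1_{\rm loc}$. Hence $\phi\in\mathcal D$ and $-L\phi=g$. ∎

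### A.3. Proof of Theorem 1

(a) By Lemma 2 and (9), the CLT holds if and only if $-L\phi=g$ has a solution in $\mathcal D$ with $\|D\phi\|<\infty$. In that case $\sigma_g^2=\|D\phi\|^2$. Write $\phi=\phi_0+\theta\phi_1$, where $\phi_0$ and $\phi_1$ are locally absolutely continuous. Then $\|D\phi\|^2=2\pi(w\phi_1^2)$, and the equation reads
$$(\pi\phi_1)'=-g_0\pi,\qquad\phi_0'=w\phi_1-g_1 .$$
The solutions of the first equation are $\phi_1=\psi+c/\pi$, and the second can always be integrated. Since $\pi\phi_1\to c$ at $+\infty$ and $\int_0^\infty w/\pi=\infty$, finite energy forces $c=0$. This proves (a).

(b) We use regeneration, as in [13]. Assume $\pi(w\psi^2)<\infty$ and work under $\mathbb P_\mu$. As $\phi$ is continuous, (9) holds for all $t$ simultaneously. The martingale satisfies the functional CLT, and $\phi(Z_{nt})/\sqrt n\to0$ in probability for each $t$. So the FCLT for $g$ is equivalent to
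$$n^{-1/2}\sup_{s\le n}|\phi(Z_s)|\to0\quad\text{in probability}. \tag{14}$$

The visits to $z_*=(0,+1)$ cut the path into independent, identically distributed cycles. By stationarity the expected number of visits grows linearly in time. By the elementary renewal theorem, the cycles therefore have finite mean length. Hence (14) is equivalent to $y^2\,\mathbb P(Y\ge y)\to0$ as $y\to\infty$, where $Y$ is the supremum of $|\phi|$ over one cycle.

A cycle consists of one excursion to the right and one to the left, and we can treat them separately. Let $\bar X$ be the height of the right excursion. Optional stopping for $\ell+\theta/\pi$, together with (13), gives
$$\mathbb P(\bar X\ge x)=\frac{2/\pi(0)}{\ell(x)+1/\pi(x)+1/\pi(0)}\asymp\frac1{\ell(x)} .$$
The excursion passes every point of $(0,\bar X)$ in both directions. The supremum of $|\phi|$ over it is thus $\Lambda(\bar X)$, where $\Lambda(x)=\max_{[0,x]}(|\phi_0|+|\psi|)$.

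Since $\Lambda$ is continuous and nondecreasing, the tail condition on $\Lambda(\bar X)$ is equivalent to $\Lambda^2=o(\ell)$. Since $\ell$ is nondecreasing and tends to infinity, this is equivalent to $\phi_0^2+\psi^2=o(\ell)$. For $0<a<x$,
$$\Big(\int_a^xw\psi\,dy\Big)^2\le\ell(x)\int_a^\infty w\psi^2\pi\,dy .$$
It follows that $\phi_0(x)=-\int_0^xg_1\,dy+o(\ell(x)^{1/2})$. So the condition for the right excursion is (4) as $x\to+\infty$. The left excursion gives (4) as $x\to-\infty$. ∎

### A.4. Proof of Theorem 3

Take $h$ and $k$ of finite energy with $G=-Ah+Bk$. Let $K=\{|x|\le m\}\times\{-1,1\}^d$, with $m$ so large that $\rho(K)>0$ and $|g|\le G+C\mathbf 1_K$ for some $C$. Let $\mu_K=\mu(\cdot\mid K)$.

We sample the process in $K$ at random times, following Neveu [19]. Put $\tau_t=\int_0^t\mathbf 1_K(Z_s)\,ds$. Let $T_0=0$, and let $T_n$ be the first time at which $\tau_t$ reaches the $n$th point of an independent unit rate Poisson process. By ergodicity these times are finite under $\mathbb P_{\mu_K}$.

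*Step 1: the cycles.* For a nonnegative functional $\Psi$ of finite paths,
$$\mu(K)\,\mathbb E_{\mu_K}\Psi(Z|_{[0,T_1]})=\int_0^\infty\mathbb E_\mu\big[\mathbf 1_K(Z_0)\mathbf 1_K(Z_t)e^{-\tau_t}\Psi(Z|_{[0,t]})\big]\,dt .$$
By Proposition 1(a), the law of the cycle $Z|_{[0,T_1]}$ is invariant under reversal. In particular $Z_{T_1}\sim\mu_K$, so the successive cycles form a stationary sequence. The formula also shows that (7) holds almost surely at $t=T_1$.

For $f\ge0$, reversal gives
$$\mu(K)\,\mathbb E_{\mu_K}\int_0^{T_1}f(Z_t)\,dt=\mathbb E_\mu\Big[f(QZ_0)\int_0^\infty\mathbf 1_K(Z_t)e^{-\tau_t}dt\Big]=\mu(f). \tag{15}$$
Finally, since $\tau_t\le t$, the kernel $\Pi$ of the chain $(Z_{T_n})$ satisfies
$$\Pi(z,\cdot)\ge R(z,\cdot\cap K)\ge\rho':=c_K\,\rho(\cdot\cap K),\qquad z\in K. \tag{16}$$

*Step 2: a second moment bound.* By (15), for $k'\in\mathcal H$ we have $\mathbb E_{\mu_K}\langle M^{k'}\rangle_{T_1}=\|k'\|^2/\mu(K)$. So $M_{T_1}^{k'}$ is square integrable. By reversal of the cycle, so is $\widehat M_{T_1}^{k'}$. The variable $\tau_{T_1}$ is exponential. Hence (7) yields
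$$0\le\zeta_1:=\int_0^{T_1}|g(Z_s)|\,ds\le h(Z_0)-h(Z_{T_1})+N,\qquad N\in L^2(\mathbb P_{\mu_K}). \tag{17}$$

In particular $(h(Z_{T_1})-h(Z_0))^+$ is square integrable. By (16), the law of $(Z_0,Z_{T_1})$ dominates $\mu_K\otimes\rho'$. Fubini's theorem gives a point $z'$ with $(h(z')-h)^+\in L^2(\mu_K)$, and so $h^-\in L^2(\mu_K)$. By reversal the same law dominates $(\rho'\circ Q)\otimes\mu_K$, which gives $h^+\in L^2(\mu_K)$. Now (17) shows that $\zeta_1\in L^2$, and (15) shows that $g\in L^1(\mu)$.

*Step 3: the limit theorem.* Suppose $\mu(g)=0$. Let $\xi_n$ and $\zeta_n$ be the integrals of $g$ and $|g|$ over $[T_{n-1},T_n]$. The function $a(z)=\mathbb E_z\xi_1$ lies in $L^2(\mu_K)$, and it has mean zero by (15).

By (16), $\Pi^n-\mu_K$ tends to zero geometrically as an operator on $L^\infty(\mu_K)$. It is bounded on $L^1(\mu_K)$, so by interpolation it also tends to zero geometrically on $L^2(\mu_K)$. Thus $b=\sum_{n\ge0}\Pi^na$ belongs to $L^2(\mu_K)$. The variables
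$$\xi_n+b(Z_{T_n})-b(Z_{T_{n-1}})$$
are stationary, ergodic, square integrable martingale differences. They satisfy the functional CLT [9, Theorem 18.3].

By stationarity and square integrability, $\max_{j\le n}(\zeta_j+|b(Z_{T_j})|)=o(\sqrt n)$ in probability. By (15) and the ergodic theorem, $T_n/n\to1/\mu(K)$ almost surely. A random change of time now gives the functional CLT for $S$ under $\mathbb P_{\mu_K}$.

Since $\mathbb P_\mu\ge\mu(K)\mathbb P_{\mu_K}$, case (b) of Theorem 2 is excluded. Case (a), applied to the admissible law $\mu_K$, identifies the variance as $\mathcal V(g)$ for every large $m$. As $m\to\infty$, $\mu_K\to\mu$ in total variation. So the functional CLT holds under $\mathbb P_\mu$, and Proposition 1(b) extends it to all initial laws. ∎
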